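# Tight Time Bounds and Exact Structure Learning for Bow-free Acyclic Path Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to learn a linear Gaussian causal model with hidden confounders. Without confounders, a best-scoring graph on $d$ variables can be found in time $2^{O(d)}$. With confounders, exhaustive search takes time $2^{O(d^2)}$, and we show that the order of this exponent is optimal under the randomized Exponential Time Hypothesis. For bow-free acyclic path diagrams (BAPs) this holds even when the covariance matrix is known exactly, the distribution is faithful, and the skeleton and causal order are given. For score optimization it holds already for maximal ancestral graphs. Up to a logarithmic factor in the exponent, it holds for models that are identified from polynomially many observations. An average-case hypothesis on subset sum extends the bound to graphs with bows and cycles. We also give a dynamic program that learns almost every BAP in time $2^{O(d)}$.

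## 1 Introduction

There are $2^{\Theta(d^2)}$ directed acyclic graphs (DAGs) on $d$ nodes, but a learning algorithm does not have to look at all of them. Dynamic programming over node sets finds a best-scoring DAG in time $2^{O(d)}$ (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Under faithfulness, conditional independence tests recover the equivalence class within the same bound, also for the maximal ancestral graphs (MAGs) that describe hidden variables (Spirtes et al., 2000; Richardson and Spirtes, 2002).

Hidden variables also create constraints that are not conditional independences. To exploit them, Nowzohour et al. (2017) introduced structure learning for bow-free acyclic path diagrams (BAPs). They identified the size of the search space as the main obstacle, remarked that the dynamic program for DAGs does not readily carry over, and used greedy search.

This paper asks whether any exact method can do substantially better than trying every graph. In the worst case the answer is no, and for a typical BAP it is yes.

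### Example of a Constraint

Take standardized variables $u,a,c,w$ with edges $c\to w$, $u\leftrightarrow a$, $u\leftrightarrow c$ and $a\leftrightarrow w$. Add $a\to c$ if $y=1$ and $a\leftrightarrow c$ if $y=0$. The missing edge between $u$ and $w$ imposes

$$\sigma_{uw}=\sigma_{uc}\,\frac{\sigma_{cw}-y\,\sigma_{ca}\sigma_{aw}}{1-y\,\sigma_{ca}^2}.$$

So the constraint records the type of an edge that touches neither $u$ nor $w$. If $a$ and $c$ are replaced by $q$ nodes each, the single constraint contains the sum $\sum_{a,c}y_{ac}\sigma_{uc}\sigma_{ca}\sigma_{aw}$. Finding the graph then resembles a subset sum problem with $q^2$ items.

### Challenges

A reduction has to store order $d^2$ Boolean variables in $d$ nodes, so it cannot spend a node on each variable. It has to produce a matrix that lies exactly in the model of a graph it does not know, although the constraint is nonlinear in the unknown edges. Finally, faithfulness requires it to rule out every other BAP. We use a symmetry between pairs of nodes to make the constraint exactly linear, and an expansion to fourth order to exclude all competitors.

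### Contributions

The table gives worst-case running times. The entries marked by a star are proved here, the lower bounds assuming the (randomized) Exponential Time Hypothesis.

| Graphs | Optimizing the score | Learning from a faithful covariance matrix |
|---|---|---|
| DAGs | $2^{O(d)}$ | $2^{O(d)}$ |
| MAGs | $2^{\Theta(d^2)}$ ★ | $2^{O(d)}$ |
| BAPs | $2^{\Theta(d^2)}$ ★ | $2^{\Theta(d^2)}$ ★ |

We also exhibit models that a penalized likelihood identifies from polynomially many observations, but that cannot be learned in time $2^{o(d^2/\log d)}$. Under a hypothesis on random subset sum, the bound for score optimization extends to all mixed graphs. On the positive side, we give an exact algorithm that runs in time $2^{o(d^2)}$ when all cliques have size $o(d)$, and in time $2^{O(d)}$ for almost every BAP.

### Related Work

Score-based learning of discrete DAG models is NP-hard (Chickering, 1996), also in the large-sample limit when faithfulness is not assumed (Chickering et al., 2004). Arguments that apply to DAGs cannot give our bounds, because of the single-exponential algorithms above. Faithful MAGs of bounded degree can be learned with polynomially many tests (Claassen et al., 2013). Exact score-based methods for ancestral graphs are due to Chen et al. (2021) and Rantanen et al. (2021), and continuous relaxations for BAPs to Bhattacharya et al. (2021). Asiaee et al. (2026) prove that sparsest representations generically identify the equivalence class of a BAP. Li (2026) uses subset sum to show NP-completeness of a missing-edge problem in a setting with several environments. We know of no earlier lower bound with a quadratic exponent for these learning problems.

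Our tools have the following sources. The recursion of Section 2.2 is a case of half-trek identification (Foygel et al., 2012). Its use to describe constraints, and their good behavior near the identity matrix, are due to van Ommen and Mooij (2017) and van Ommen and Drton (2022). On this basis van Ommen (2024) compares two given BAPs in randomized polynomial time. Expansions at the identity appear in Nowzohour et al. (2017) and Evans (2020). Combining equations by positional notation goes back to Karp (1972), and routing through Beneš networks is a known device in reductions (see Curticapean et al., 2025).

### Outline of this Paper

Section 2 defines the models and learning problems. Section 3 states the lower bounds and Section 4 the algorithms. The proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Graph Terminology

A *mixed graph* $H$ on $V=\{1,\dots,d\}$ has directed and bidirected edges, $|H|$ in total. It is a *BAP* if it has no directed cycle and at most one edge between any two nodes. A BAP is *complete* if all nodes are adjacent. The *skeleton* is the undirected graph of adjacencies.

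An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path $(i,k,j)$ with collider $k$ and non-adjacent ends is a *v-structure*. For distinct nodes we put $\nu_{ikj}=1$ if $k\to i$ or $k\to j$, and $\nu_{ikj}=0$ otherwise. Square brackets denote indicators.

A BAP is a *MAG* if no bidirected edge joins a node to one of its ancestors and no inducing path joins two non-adjacent nodes. A path is *inducing* if each interior node is a collider and an ancestor of an endpoint.

### 2.2 The Model

The model of $H$ is $X=BX+\epsilon$ with $\epsilon\sim\mathcal N(0,\Omega)$. Here $B_{ij}=0$ unless $j\to i$, the matrix $I-B$ is invertible, and $\Omega$ is positive definite with $\Omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. We write $\mathcal S_H$ for the set of covariance matrices $(I-B)^{-1}\Omega(I-B)^{-T}$ and $\mathcal V_H$ for its Zariski closure. This variety is irreducible. Its dimension is at most $d+|H|$, with equality for BAPs (Brito and Pearl, 2002). The total causal effects are the entries of $(I-B)^{-1}$.

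Let $H$ be a BAP and let $X$ have any positive definite covariance matrix $\Sigma$. In topological order, choose the coefficients of $\epsilon_i=X_i-\sum_{j\to i}B_{ij}X_j$ so that

$$\operatorname{cov}(\epsilon_i,\epsilon_j)=0\quad\text{for all parents }j\text{ of }i.\tag{1}$$

This is a linear system whose matrix is the principal submatrix of $(I-B)\Sigma$ on the parents of $i$. We call $\Sigma$ *regular* for $H$ if all these systems are nonsingular. In that case put $\Omega=(I-B)\Sigma(I-B)^T$ and

$$\theta^H_{ij}(\Sigma)=B_{ij}+B_{ji}+\Omega_{ij}\qquad(i\ne j).$$

At most one summand is nonzero. By bow-freeness every parameter of $H$ satisfies (1). Hence a regular $\Sigma$ lies in $\mathcal S_H$ if and only if $\theta^H_{ij}(\Sigma)=0$ for all non-adjacent $i,j$. We then say that $H$ *fits* $\Sigma$.

### 2.3 Penalized Maximum Likelihood

Let $S$ be the positive definite second-moment matrix of $n$ observations. Up to an additive constant, the negative penalized log-likelihood of $H$ is the *score*

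$$nD_H(S)+\lambda|H|,\qquad D_H(S)=\inf_{\Sigma\in\mathcal S_H}\tfrac12\left(\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-d\right).\tag{2}$$

Unless stated otherwise, $\lambda$ is either $\frac12\log n$, as in BIC, or $\log n$, as in Nowzohour et al. (2017). A graph is *optimal* in a class if its score is within $1$ of the minimum over the class. The tolerance avoids exact comparison of transcendental numbers, and it only strengthens the lower bounds.

### 2.4 Equivalence and Faithfulness

Two BAPs are *equivalent* if $\mathcal V_G=\mathcal V_H$. This is implied by distributional equivalence, $\mathcal S_G=\mathcal S_H$, so our lower bounds apply to both notions.

**Definition 1.** A matrix $\Sigma$ is *faithful* to a BAP $G$ if $G$ fits $\Sigma$ and every BAP $H$ with $\Sigma\in\mathcal V_H$ satisfies $\mathcal V_H\supseteq\mathcal V_G$.

This is the assumption of Nowzohour et al. (2017, Section 2.3), stated for closures. By irreducibility it holds for almost all parameters of $G$. It implies ordinary faithfulness, since each conditional independence of two variables defines the model of a DAG with one missing edge.

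## 3 Lower Bounds

Inputs are rational, and running times omit factors polynomial in the input length. The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT with $v$ variables cannot be solved in time $2^{\delta v}$. Its version for bounded-error randomized algorithms is rETH. We use two known consequences for 3-CNF formulas with $m$ clauses.

- Under ETH, satisfiability cannot be decided in time $2^{o(m)}$, by the sparsification lemma (Impagliazzo et al., 2001).
- Under rETH, no randomized algorithm finds the solution of every uniquely satisfiable formula in time $2^{o(m)}$. This combines the isolation theorem of Calabro et al. (2008) with sparsification, which creates no new solutions.

### 3.1 Faithful Distributions

**Theorem 1.** *From a 3-CNF formula with $m$ clauses one can compute, in polynomial time, a rational correlation matrix $\Sigma$ on $d=O(\sqrt m)$ variables with the following property. The incomplete BAPs $H$ with $\Sigma\in\mathcal V_H$ are in one-to-one correspondence with the satisfying assignments. Each of them fits $\Sigma$, and the assignment can be read from its directed edges. They share a topological order and a skeleton with one missing edge, both computed along with $\Sigma$.*

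**Corollary 1.** *Under rETH, no randomized algorithm running in time $2^{o(d^2)}$ can take every $\Sigma$ that is faithful to a BAP $G$ and return a BAP equivalent to $G$. This remains true if the skeleton and a topological order are given and $G$ is alone in its equivalence class. Under the same conditions, no such algorithm decides whether a given total causal effect is zero.*

The construction also gives an unconditional bound. The $2^m$ formulas that fix the values of $m$ variables yield $2^{\Omega(d^2)}$ graphs with one missing edge, each alone in its class. For almost all parameters of such a graph, no other incomplete BAP fits. A procedure that only learns whether the graphs it proposes fit therefore needs $2^{\Omega(d^2)}$ proposals.

### 3.2 Finite Samples

Theorem 1 uses many digits of $\Sigma$. The next two results need far fewer, and they apply to smaller search spaces. Let $\mathcal C$ be any class of BAPs that contains all MAGs.

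**Theorem 2.** *Under ETH, an optimal graph in $\mathcal C$ cannot be computed from $(S,n)$ in time $2^{o(d^2)}$, even if $n\le2^{O(d)}$. It cannot be computed in time $2^{o(d^2/\log d)}$, even if $n\le d^{O(1)}$.*

**Theorem 3.** *There are a constant $K$ and a family of Gaussian MAG models with the following properties.*

1. *For each model, each $n\ge d^K$ and $\lambda=d^3$, with probability $1-O(1/d)$ every optimal graph in $\mathcal C$ is equivalent to the true graph.*
2. *Under rETH, no randomized algorithm running in time $2^{o(d^2/\log d)}$ returns a BAP equivalent to the true graph with probability $2/3$ for every model. This holds however many observations it draws, even if it is given the skeleton and a topological order.*

With a bounded number of observations, the probability of success is continuous in the parameters. So allowing the algorithm to fail on a null set of parameters does not help.

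### 3.3 Graphs with Bows or Cycles

For larger classes we use an average-case assumption. Let $Q=2^{Km}$ and let $r_1,\dots,r_m$ be independent and uniform modulo $Q$. The *random subset sum hypothesis* says that, for every fixed integer $K\ge1$, no randomized algorithm with running time $2^{o(m)}$, given the $r_i$, distinguishes the sum of a random subset from a uniform residue with advantage $1/2$. This is an exponential form of the assumption studied by Impagliazzo and Naor (1996).

**Theorem 4.** *Consider any class of mixed graphs that contains all BAPs. Under the random subset sum hypothesis, no randomized algorithm finds an optimal graph in this class in time $2^{o(d^2)}$.*

## 4 Exact Search

Exhaustive search matches the quadratic exponent, even though the likelihood is not concave.

**Proposition 1.** *An optimal graph among all MAGs, all BAPs or all acyclic mixed graphs can be found in time $2^{O(d^2)}$.*

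For faithful matrices one can usually do much better. The dynamic program for DAGs keeps one graph for each node set. This is not enough for BAPs, because a later node can distinguish graphs that are equivalent on the earlier ones, as in the introductory example. We therefore keep a list.

**Algorithm 1.** The input is $\Sigma$ and a list size $N$. Let $\mathcal L(\emptyset)$ contain the empty graph. For each nonempty $W\subseteq V$, in order of size:

1. For each $v\in W$ and each graph in $\mathcal L(W\setminus\{v\})$, attach $v$ as a childless node in all $3^{|W|-1}$ ways.
2. Among the resulting graphs that fit $\Sigma_{WW}$, select those with the fewest edges.
3. Store them as $\mathcal L(W)$, keeping any $N$ of them if there are more.

Return $\mathcal L(V)$.

**Theorem 5.** *Let $\Sigma$ be faithful to a BAP $G$.*

1. *If the largest clique of the skeleton has size $\kappa$, then all BAPs that are equivalent to $G$ and fit $\Sigma$ can be listed in time $2^{O(d\kappa\log(ed/\kappa))}$. The value of $\kappa$ need not be known.*
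2. *For all but a fraction $o(1)$ of the BAPs $G$ on $d$ nodes, and every such $\Sigma$, Algorithm 1 with $N=27^d$ returns a list that contains $G$ and only graphs equivalent to $G$. It runs in time $2^{O(d)}$.*

The first bound is always $2^{O(d^2)}$, and it is $2^{o(d^2)}$ when $\kappa=o(d)$. The second needs no sparsity.

## 5 Conclusions

Under the stated hypotheses, hidden confounders raise the exponent of exact score optimization from $d$ to $d^2$. Faithfulness removes this cost for MAGs, whose models are described by conditional independences. It does not remove the cost for BAPs, where a single constraint can depend on order $d^2$ edge types.

The hard instances are dense and have weak correlations, and the constant $K$ in Theorem 3 is large. The results therefore say little about heuristics on sparse graphs with strong effects. We do not know whether the logarithm in Theorem 3 can be removed, or whether Theorem 4 follows from ETH alone.

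## A Appendix

### A.1 Models near the Identity

Throughout, $\|\cdot\|$ is the Frobenius norm and $O_j$ denotes terms of total degree at least $j$ in a power series.

**Lemma 1.** *Let $H$ be a BAP.*

*(a) Every real symmetric $\Sigma$ with $\|\Sigma-I\|\le1/20$ is regular for $H$, and $H$ fits it if and only if $\Sigma\in\mathcal V_H$.*

*(b) Each $\theta_{ij}$ is holomorphic and bounded by $1$ on the corresponding complex ball. It is $40$-Lipschitz on the ball of radius $1/40$.*

*(c) On correlation matrices, $\theta_{ij}$ is a power series with integer coefficients in the off-diagonal entries. With $k,l$ ranging over $V\setminus\{i,j\}$,*

$$\begin{aligned}\theta_{ij}={}&\sigma_{ij}-\sum_k\nu_{ikj}\sigma_{ik}\sigma_{kj}+\sum_{k\ne l}\mu_{iklj}\sigma_{ik}\sigma_{kl}\sigma_{lj}\\&+\sigma_{ij}\sum_k\nu_{ikj}\left(\nu_{ijk}\sigma_{jk}^2+\nu_{kij}\sigma_{ik}^2\right)+O_4,\end{aligned}\tag{3}$$

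*where $\mu_{iklj}=\nu_{ikj}\nu_{klj}+\nu_{ikl}\nu_{ilj}-\nu_{ikl}\nu_{klj}$.*

*Proof.* Write $\Sigma=I+E$ and $F(B)=E-BE-EB^T+B(I+E)B^T$, so that $\Omega=I-B-B^T+F(B)$. Equations (1) say that $B=\Pi F(B)$, where $\Pi$ keeps the entries of the directed edges.

For complex $\|E\|\le1/20$ and $\|B\|\le1/10$ we have $\|F(B)\|<0.08$, and $F$ has Lipschitz constant at most $0.31$. So the iterates of $\Pi F$ from $0$ converge uniformly to a holomorphic solution $B(E)$. Since $\theta_{ij}=F(B)_{ij}$, part (b) follows from Cauchy's estimate.

We have $\|(I-B)\Sigma-I\|<1$, so all principal submatrices of $(I-B)\Sigma$ are invertible and $\Sigma$ is regular. Each $\theta_{ij}$ is a quotient of polynomials whose denominator is nonzero at regular matrices. For non-adjacent $i,j$ the numerator vanishes at all parameters of $H$ near $(0,I)$, and hence on $\mathcal V_H$. This proves (a).

For (c), join the non-adjacent pairs by bidirected edges. The $\theta_{ij}$ are the edge weights of this complete BAP. By Wright's rule (Wright, 1934; Nowzohour et al., 2017, Theorem 4), $\sigma_{ij}$ is the sum of the weight products over collider-free paths from $i$ to $j$ with distinct nodes:

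$$\sigma_{ij}=\theta_{ij}+\sum_k\nu_{ikj}\theta_{ik}\theta_{kj}+\sum_{k\ne l}\nu_{ikl}\nu_{klj}\theta_{ik}\theta_{kl}\theta_{lj}+\cdots.$$

Solving for $\theta$ by repeated substitution gives integer coefficients and (3). ∎

Our reductions use correlation matrices $\Sigma(z)$ whose off-diagonal entries are integer polynomials in $z$ without constant term. Call a BAP $H$ *admissible* for such a family if $\theta^H_{ij}(\Sigma(z))=O(z^{25})$ for all non-adjacent $i,j$. Let $L\ge1$ be the sum of the absolute values of all coefficients of these polynomials, and put

$$z_0=(20L)^{-26},\qquad\Sigma=\Sigma(z_0),\qquad\Delta=z_0^{24}/80.$$

**Lemma 2.** *If $H$ is not admissible, then $\Sigma$ has distance at least $\Delta$ from $\mathcal S_H$. In particular, $\Sigma\notin\mathcal V_H$.*

*Proof.* Put $\Lambda=20L$. By Lemma 1, the $h$-th Taylor coefficient of $\theta_{ij}(\Sigma(z))$ is an integer of absolute value at most $\Lambda^h$. For some non-adjacent pair the first nonzero coefficient has index $h\le24$. Therefore

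$$|\theta_{ij}(\Sigma)|\ge z_0^h(1-2\Lambda^{h+1}z_0)\ge z_0^{24}/2.$$

Since $\|\Sigma-I\|\le1/80$, parts (a) and (b) of Lemma 1 give the claim. ∎

**Lemma 3.** *There is an absolute constant $K_0$ such that the following holds for $n\ge K_0(d/\Delta)^4$. If $S=\Sigma$ and $2<\lambda\le\sqrt n$, then every optimal graph in $\mathcal C$ is admissible and has no more edges than any graph in $\mathcal C$ that fits $\Sigma$. If $S$ comes from $n$ independent observations of $\mathcal N(0,\Sigma)$ and $d^3\le\lambda\le\sqrt n$, the same holds with probability $1-O(1/d)$.*

*Proof.* The divergence in (2) between $S$ and $\Sigma'$ equals $\frac12\sum(\gamma^{-1}-1+\log\gamma)$, summed over the eigenvalues $\gamma$ of $S^{-1/2}\Sigma'S^{-1/2}$. For $\|S-I\|\le1/20$ it is therefore at least $c_1\min(1,\|S-\Sigma'\|^2)$. It is at most $c_2\|S-\Sigma'\|^2$ if also $\|\Sigma'-I\|\le1/20$. Here $c_1,c_2>0$ are absolute constants.

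In the random case $\mathbb E\|S-\Sigma\|^2\le2d^2/n$. So in both cases, with the stated probability, $c_2n\|S-\Sigma\|^2\le\lambda/2$ and $\|S-\Sigma\|\le\Delta/2$.

A graph $G$ that fits $\Sigma$ then has score at most $\lambda(|G|+\frac12)$, which gives the bound on the edges. A complete DAG fits, so the minimum score is at most $d^2\sqrt n$. An inadmissible graph has score at least $c_1n\Delta^2/4$, which exceeds $d^2\sqrt n+1$ if $K_0$ is large. ∎

### A.2 Faithful Distributions

*Proof of Theorem 1.*

**Step 1: one linear equation.** For bits $\ell_1,\ell_2,\ell_3$, the system

$$\ell_1+\ell_2+\ell_3+f_1+2f_2=3,\qquad f_1+f_2+f_3=1\tag{4}$$

has exactly one binary solution $f$ if some $\ell_h$ is $1$, and none otherwise. For each variable of the formula take bits $\xi,\bar\xi$ with $\xi+\bar\xi=1$. For each clause take six bits satisfying (4), and require that $\ell_h$ and the negation of the $h$-th literal sum to $1$. The solutions correspond bijectively to the satisfying assignments. There are eight types of bit, and no equation contains two bits of one type.

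Place the bits in distinct cells of a $p\times p$ array, the *core*, with $p=8\lceil\sqrt m\rceil$ and only one type in each row. Let $h$ be minimal with $2^{h-2}>p+1$, and put $q=2^h-1$. Embed the core in a $q\times q$ array $x$, whose rows and columns we identify with the nonzero vectors of $\mathbb F_2^h$. Give each unused cell its own equation $x_{ic}=\langle i,c\rangle\in\{0,1\}$.

Two distinct nonzero linear forms take each pair of values on at least $2^{h-2}-1>p$ nonzero vectors. So every solution has these properties:

- (P1) Any two rows show all four patterns $00,01,10,11$.
- (P2) Any two columns differ in a row that misses the core.

Write the equations as $\sum_{i,c}\alpha^j_{ic}x_{ic}=\tau_j$ for $j=1,\dots,J$. Every cell occurs in some equation, and no equation contains two cells of one row.

The nodes are $u$, $w$, the set $C$ of columns, and the set $A=\{1,\dots,q\}\times\{0,1\}$, which has two *twins* for each row. Thus $d=3q+2=O(\sqrt m)$. With $Z=d^3$ put

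$$b_{ic}=\sum_j\alpha^j_{ic}Z^j>0,\qquad g_i=Z^{i(J+3)},\qquad\tau=\sum_{i,c}g_ib_{ic}+\sum_j\tau_jZ^j.$$

For $a=(i,\varepsilon)$ let $b_{ac}=b_{ic}$ and $e_a=g_i+\varepsilon$. For $y\in\{0,1\}^{A\times C}$ consider the equation

$$\sum_{a,c}b_{ac}e_ay_{ac}=\tau.\tag{5}$$

Put $x_{ic}=y_{(i,1)c}$. The difference of the two sides is

$$\sum_{i,j}Z^{i(J+3)+j}\sum_c\alpha^j_{ic}\left(y_{(i,0)c}+y_{(i,1)c}-1\right)+\sum_jZ^j\Big(\sum_{i,c}\alpha^j_{ic}x_{ic}-\tau_j\Big).$$

The powers of $Z$ are distinct and their coefficients are smaller than $Z$ in absolute value. So (5) holds exactly when each column of $y$ selects one twin from every pair and $x$ solves the system. For such $y$, (P1) gives:

- (P3) For distinct $k,l\in A$ there is a $c$ with $y_{lc}=1$ and $y_{kc}=0$.

**Step 2: the matrix.** Let $R$ be the $q\times q$ matrix with unit diagonal and all other entries $t$. Put $M=R-s^2b^TRb$, where $b=(b_{ic})$. For $a=(i,\varepsilon)$, $a'\ne a$ in $A$ and $c\ne c'$ in $C$, define the correlations

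$$\begin{gathered}\sigma_{aa'}=\sigma_{cc'}=\sigma_{ua}=t,\qquad\sigma_{ac}=s(Rb)_{ic},\qquad\sigma_{uc}=s(\mathbf 1^TM)_c,\\\sigma_{cw}=s,\qquad\sigma_{aw}=se_a,\qquad\sigma_{uw}=qs^2-\tau s^3.\end{gathered}$$

Substitute $s=z^5$ and $t=z^6$, and let $\Sigma=\Sigma(z_0)$. Its entries have polynomial length. The monomials of degree at most $4$ in $(s,t)$ become distinct powers of $z$ below $z^{25}$, and all other monomials become multiples of $z^{25}$. Hence, in an admissible graph, $\theta_{ij}=O_5$ as a series in $(s,t)$ for all non-adjacent $i,j$.

Let $G_y$ have the edges $a\to c$ for $y_{ac}=1$ and $c\to w$ for all $c$. It has no edge between $u$ and $w$, and a bidirected edge between every other pair.

Suppose $y$ solves (5). The parents of any $c$ have correlation matrix $R$, whichever twins are selected. So (1) is solved by $\epsilon_c=X_c-s\sum_ay_{ac}b_{ac}X_a$, and $\operatorname{cov}(\epsilon_c,X_{c'})=M_{cc'}$ for all $c,c'\in C$. The coefficient vector $\beta$ of $w$ satisfies

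$$(M\beta)_c=\operatorname{cov}(\epsilon_c,X_w)=s-s^2\sum_ay_{ac}b_{ac}e_a.$$

Therefore $\theta_{uw}=\sigma_{uw}-s\mathbf 1^TM\beta=0$ identically in $(s,t)$, and $G_y$ fits $\Sigma$.

By Lemma 2 it remains to show that every admissible incomplete BAP $H$ is one of these graphs.

**Step 3: degrees one to three.** All correlations except $\sigma_{uw}$ have a nonzero linear term. So $\{u,w\}$ is the only non-adjacent pair of $H$. By (3), the quadratic part of $\theta_{uw}$ is

$$s^2\sum_c(1-\nu_{ucw})-st\sum_a\nu_{uaw}e_a.$$

Hence $\nu_{ucw}=1$ for all $c$ and $\nu_{uaw}=0$ for all $a$.

The coefficient of $s^3$ is found by setting $t=0$. It equals $\sum_{a,c}\mu_{ucaw}b_{ac}e_a-\tau$, where

$$\mu_{ucaw}=\nu_{caw}(1-\nu_{uca})=[a\to c]\,[c\not\to u].$$

So $y_{ac}:=\mu_{ucaw}$ solves (5). Every column of $y$ is nonzero, so no $c$ is a parent of $u$. It follows that $u$ has no parents, that the parents of $w$ are exactly $C$, and that $y_{ac}=[a\to c]$. By (P3) every $a$ is an ancestor of $w$, so $w$ has no children.

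**Step 4: degree four.** In both $H$ and $G_y$ we have $\theta_{uw}=\sigma_{uw}-\sum_c\sigma_{uc}\theta_{cw}$. With $\delta_c=\theta^H_{cw}-\theta^{G_y}_{cw}$ this gives

$$\sum_c\sigma_{uc}\delta_c=O_5.\tag{6}$$

Compare the expansions (3) of $\theta_{cw}$ in the two graphs. They share the values $\nu_{cwk}=0$ and $\nu_{kcw}=1$, and they share $\nu_{ckw}$ for $k\ne u$. So, up to $O_4$, the first and last sums in (3) differ only by multiples of $s^3$. The same is true of the terms of the middle sum with $l\in C$, for which $\mu_{cklw}=\nu_{ckw}$. The terms with $l=u$ are $O_4$.

For $l\in A$ we have

$$\mu_{cklw}=(\nu_{ckw}-\nu_{ckl})[l\to k]+\nu_{ckl}\,y_{lc}.$$

For $k\in C$ this equals $y_{lk}+\nu_{ckl}(y_{lc}-y_{lk})$. For $k\notin C$ it equals $\nu_{ckl}y_{lc}$, because $l\to k$ implies $\nu_{ckw}=[k\to c]=\nu_{ckl}$. Thus, up to a multiple of $s^3$ and $O_4$,

$$\delta_c=s^2t\sum_{l\in A}e_l\sum_k\Gamma_{ckl},\qquad\Gamma_{ckl}=\begin{cases}b_{lk}\,\nu_{ckl}(y_{lc}-y_{lk})&k\in C\setminus\{c\},\\b_{kc}(\nu_{ckl}-y_{kc})\,y_{lc}&k\in A\setminus\{l\},\\\nu_{cul}\,y_{lc}&k=u,\end{cases}$$

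where $\nu$ refers to $H$. Since $\sigma_{uc}=s+O_2$, the coefficient of $s^3t$ in (6) gives $\sum_{i\ge1}g_iT_i+T_0=0$. Here $T_i$ is the sum of the $\Gamma_{ckl}$ with $l$ a twin of row $i$, and $T_0$ is the sum of those with $l$ of the form $(i,1)$.

The terms with $k\notin C$ are nonnegative. For $k\in C$, add the terms of the two twins of a row. Both vanish if $c$ and $k$ select the same twin. Otherwise let $l$ be the parent of $c$ and $l'$ the parent of $k$. Then $\nu_{ckl'}=[k\to c]$, and the two terms sum to $b_{lk}(\nu_{ckl}-[k\to c])\ge0$.

So the $T_i$ with $i\ge1$ are nonnegative integers. As $|T_0|\le Z^{J+2}<g_1$, they all vanish, and so does $T_0$. We conclude that

$$\Gamma_{ckl}=0\ \text{ for }k\notin C,\qquad\nu_{ckl}=[k\to c]\ \text{ for }k\in C\text{ with }y_{lc}\ne y_{lk}.\tag{7}$$

By (P3), the first statement excludes directed edges within $A$. It also excludes directed edges out of $u$, since every node of $A\cup C$ lies on an edge $l\to c$.

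By (7), the equation $T_0=0$ now reads $\sum_{k\to c}\sum_ib_{ik}(x_{ic}-x_{ik})=0$, summed over the directed edges within $C$. Let row $i$ miss the core and let $k\in C$. The power of $Z$ belonging to the equation of cell $(i,k)$ occurs in no other weight. Its coefficient $\sum_{c:\,k\to c}(x_{ic}-x_{ik})$ must vanish, and the summands have one sign. So $k\to c$ would force columns $k$ and $c$ to agree in all such rows, contradicting (P2).

Finally, suppose $k\to l$ with $k\in C$ and $l\in A$. For a child $c\in C$ of $l$ we have $y_{lc}\ne y_{lk}$ and $\nu_{ckl}=1$. Then (7) gives $k\to c$, which was just excluded. Hence $H=G_y$. ∎

*Proof of Corollary 1.* For a uniquely satisfiable formula, the BAPs $H$ with $\Sigma\in\mathcal V_H$ are one graph $G_y$ and the complete BAPs, whose variety is the whole space. So $\Sigma$ is faithful to $G_y$, and $G_y$ is alone in its class. Finding it in time $2^{o(d^2)}$ would solve the formula in time $2^{o(m)}$. The total effect of $a$ on $c$ is $sb_{ac}y_{ac}$, so $d^2$ effect queries, each amplified by repetition, also reveal $y$. ∎

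### A.3 Finite Samples

A *Gram system* consists of an integer matrix $b$ with nonzero columns and of integer targets $\tau_{cc'}$ for some pairs of distinct columns. A *solution* is a matrix $x$ with $x_{ac}\in\{0,b_{ac}\}$ whose columns satisfy $\langle x_c,x_{c'}\rangle=\tau_{cc'}$ for these pairs. Each nonzero entry carries the bit $x_{ac}/b_{ac}$.

**Lemma 4.** *From a 3-CNF formula with $m$ clauses one can compute in polynomial time a Gram system whose solutions correspond bijectively to the satisfying assignments. It can be chosen with either*

*(i) $O(\sqrt m)$ rows and columns, and numbers of absolute value $2^{O(\sqrt m)}$; or*

*(ii) $O(\sqrt{m\log m})$ rows and columns, and numbers of absolute value $O(1)$.*

*Proof.* **Freezing.** For each row $a$, add two columns equal to the unit vector of that row, with mutual target $1$. The target $b_{ac}$ between one of them and a column $c$ then forces $x_{ac}=b_{ac}$. We call such an entry *frozen*. A fully frozen column lets us impose one linear form on any other columns we choose, with a separate right-hand side for each.

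**Distributing the formula.** Replace the occurrences of each variable by copies joined in a cycle of implications. We may then assume that each variable occurs in at most three clauses. Short clauses are written with repeated literals.

Take $q$ left and $q$ right columns, with $q$ a multiple of $p$ and $p>18r$, where $r=\lceil m/q\rceil$. Give the columns labels $\pi(c)\in\{1,\dots,p\}$, using each label $q/p$ times on each side. The two sides have separate sets of rows. The first $p$ bits of a column on its own side are its *ports*. To *link* a left column $c$ with a right column $c'$ is to equate port $\pi(c')$ of $c$ with port $\pi(c)$ of $c'$.

Assign at most $r$ clauses to each left column. Assign the variables one at a time to right columns. A variable in $c'$ is linked to each left column $c$ in which it occurs, and it occupies the ports involved.

For a given $c$, at most $3rq/p$ choices of $c'$ are blocked because another variable occupies port $\pi(c')$ of $c$. At most $3rq/p$ are blocked because port $\pi(c)$ of $c'$ is occupied, since this bounds the number of variables in left columns with label $\pi(c)$. In total at most $18rq/p<q$ choices are blocked, so the assignment succeeds.

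It remains for each column to enforce a formula on its own ports. This consists of its share of the clauses, implications equating the ports of one variable, and unit clauses for unused ports. Pad it with tautologies to $2p$ clauses. Add rows for a copy of each port and for six bits per clause. Equate each port with its copy and each $\ell_h$ with the appropriate copy. Impose (4), with $1-\ell_h$ for negated literals. These $O(p)$ equations express the local formula and determine the new bits uniquely.

**Case (i).** Take $q=p=O(\sqrt m)$. Number the equations of a column so that port $i$ occurs only in equation $i$, with coefficient $1$. Give a bit the entry $\sum_j10^j\alpha_j\ne0$, where $\alpha_j$ is its coefficient in equation $j$. No equation can be violated by more than $3$. So one frozen column of ones for each side imposes all the equations.

Give each column $c$ one frozen entry $\pm10^{p-\pi(c)}$ in port row $\pi(c)$ of the opposite side, with the minus sign for right columns. The inner product of a left and a right column is then $10^p$ times the difference of the two port bits. A link is the target $0$.

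**Case (ii).** Give all bits the entry $1$, and use link entries $\pm1$. The equations other than those between an $\ell_h$ and a copy come from a fixed list of $O(p)$ linear forms. The remaining ones say that $7p$ bits are constant on the cycles of a permutation, which depends on the column.

A Beneš network with at least $7p$ inputs has $O(p\log p)$ vertices and edges, and it joins inputs to outputs by vertex-disjoint paths according to any permutation (Leighton, 1992, Section 3.2). Identify the $7p$ bits with inputs, and add a row for every other vertex. In each column, equate neighboring bits along the paths of its permutation, equate the $j$-th output with the $j$-th input for $j\le7p$, and freeze the unused bits.

All columns together use $O(p\log p)$ linear forms, and each costs one frozen column. Take $q=p\lceil\log_2p\rceil$ and $p=O(\sqrt{m/\log m})$. ∎

*Proof of Theorems 2 and 3.* Take a Gram system from Lemma 4. For each column $c$, add a *private* row $a_c$ with entry $1$ in that column and $0$ elsewhere. This changes no inner product of distinct columns. Let the nodes be the rows $A$ and the columns $C$, and define

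$$\sigma_{aa'}=0,\qquad\sigma_{ac}=zb_{ac},\qquad\sigma_{cc'}=\begin{cases}z^2(\langle b_c,b_{c'}\rangle-\tau_{cc'})&\text{if the pair has a target,}\\z&\text{otherwise.}\end{cases}$$

For $x$ with $x_{ac}\in\{0,b_{ac}\}$, let $G_x$ have $a\leftrightarrow c$ if $x_{ac}\ne0$, and $a\to c$ if $x_{ac}=0\ne b_{ac}$. Add $c\leftrightarrow c'$ for the pairs without a target. All these graphs have the same number $e^*$ of edges.

They are MAGs. Directed paths have length one, so no bidirected edge joins a node to an ancestor. The interior of an inducing path must lie in $A$, which spans no edge. The path would therefore be $c\leftrightarrow a\leftrightarrow c'$, and then $a$ is an ancestor of neither end.

The residuals of $G_x$ are $\epsilon_a=X_a$ and $\epsilon_c=X_c-z\sum_a(b_{ac}-x_{ac})X_a$. Hence $\operatorname{cov}(\epsilon_a,\epsilon_c)=zx_{ac}$, and for pairs with a target,

$$\theta_{cc'}=z^2(\langle x_c,x_{c'}\rangle-\tau_{cc'}).\tag{8}$$

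So $G_x$ fits $\Sigma$ whenever $x$ is a solution.

Conversely, let $H$ be admissible with $|H|\le e^*$. The $e^*$ pairs whose correlation has a linear term must be adjacent, so $H$ has the skeleton of the graphs $G_x$. Each $c$ has a neighbor $k\ne a_c$, and for every such $k$, (3) gives

$$\theta_{a_ck}=-\nu_{a_cck}\,z\,\sigma_{ck}+O(z^3).$$

Thus $c$ has no children. So $H=G_x$ for some $x$, and $x$ is a solution by (8).

Now take $S=\Sigma$ and $n=\lceil K_0(d/\Delta)^4\rceil$. By Lemma 3, the formula is satisfiable if and only if the optimal graphs have at most $e^*$ edges. In case (i), $d^2=O(m)$ and $n=2^{O(d)}$. In case (ii), $d^2/\log d=O(m)$ and $n=d^{O(1)}$. This proves Theorem 2.

For Theorem 3, take the models that case (ii) produces from uniquely satisfiable formulas. The graphs $G_x$ of solutions then differ only at the private rows. They have the same skeleton and the same colliders on paths of length two, so they are equivalent (Nowzohour et al., 2017, Theorem 2). Part 1 follows from Lemma 3.

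For part 2, a BAP equivalent to the true graph has $e^*$ edges and is admissible by Lemma 2. It therefore reveals the satisfying assignment. The reduction knows $\Sigma$, the skeleton and the order, so it can simulate all inputs of the algorithm. ∎

### A.4 Graphs with Bows or Cycles

*Proof of Theorem 4.* Let $K$ be a large even constant, and let $r_1,\dots,r_m$ and a residue $T$ be given. Put $s=1/Q$ and $q=\lceil\sqrt m\rceil$. Add fresh uniform residues to obtain $q^2$ of them, indexed by $A\times C$ with $|A|=|C|=q$. The nodes are $u,w,A,C$. Write $D=\binom d2=O(m)$.

With independent uniform variables $U,U_{ac}$ on $[0,1]$, put $v_{ac}=1+(r_{ac}+U_{ac})/Q$ and $\eta=(T+U)/Q$. Draw $\rho_{ij}$ independently and uniformly from $[1,2]$ for all pairs other than $\{u,w\}$ and those in $A\times C$. Put $\rho_{ac}=v_{ac}/(\rho_{uc}\rho_{aw})$. For each integer $0\le h\le2q^2$, define a correlation matrix by $\sigma_{ij}=s\rho_{ij}$ and

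$$\sigma_{uw}=\sum_c\sigma_{uc}\sigma_{cw}-\sum_{c\ne c'}\sigma_{uc}\sigma_{cc'}\sigma_{c'w}-s^3(h+\eta).$$

Round it with error at most $s^4$ to obtain $S$, and put $n=s^{-15/2}$. Declare $T$ a subset sum if, for some $h$, an optimal graph has fewer than $D$ edges. Errors of the optimization algorithm are removed by repetition and majority vote.

**If $T$ is a subset sum,** with indicator $y$, then $|\sum y_{ac}v_{ac}-h-\eta|\le(m+1)s$ for some $h$. Define $G_y$ as in Appendix A.2. For this graph $\mu_{ucc'w}=1$, $\mu_{ucaw}=y_{ac}$ and $\mu_{uacw}=\mu_{uaa'w}=0$. So (3) and Cauchy's estimate give $|\theta_{uw}|\le d^{O(1)}s^4$.

Setting $\Omega_{uw}$ to zero yields a point of $\mathcal S_{G_y}$ within $d^{O(1)}s^4$ of $S$. Thus $nD_{G_y}(S)=o(1)$, and every optimal graph has fewer than $D$ edges.

**If $T$ is uniform,** fix $h$ and a mixed graph $H$ with $|H|<D$. The proper subvariety $\mathcal V_H$ is the closure of the projection of one component of a variety in $(B,\Sigma)$. That variety is defined by at most $D$ cubic equations $[(I-B)\Sigma(I-B)^T]_{ij}=0$. By Bézout's inequality, $\mathcal S_H$ lies in a real hypersurface of degree at most $3^D$ (Heintz, 1983). Since $\mathcal S_H$ is invariant under rescaling of the variables, the hypersurface can be chosen not to contain all correlation matrices.

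We use the following tube bound (Basu and Lerario, 2023). In a ball of radius $r$ in $\mathbb R^D$, the points within distance $\delta$ of the zero set of a nonzero polynomial of degree $g$ make up a fraction $O(Dg\delta/r)$ of the volume.

Our random correlation matrix has density at most $4^Ds^{-(D-1)-3}$ on $\mathbb R^D$. Its entries other than $\sigma_{uw}$ lie in $[0,2s]$. The entry $\sigma_{uw}$ lies within $s^3$ of a function of the others that is $1$-Lipschitz in the maximum norm. So the support is covered by $2^{O(D)}s^{-2(D-1)}$ cubes of side $s^3$, each contained in a ball of volume $2^{O(D)}s^{3D}$.

Multiplying these bounds, the matrix is within $O(s^{7/2})$ of the hypersurface with probability at most $2^{O(D)}s^{1/2}$. There are $8^D$ mixed graphs and $2q^2+1$ values of $h$. For large $K$, with probability $1-o(1)$, every $S$ thus has distance at least $s^{7/2}$ from every $\mathcal S_H$ with $|H|<D$.

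All these graphs then have score at least $c_1s^{-1/2}$, whereas a complete DAG has score at most $D\log n=d^{O(1)}$. So none of them is optimal. The test has advantage $1-o(1)$, and it runs in time $2^{o(m)}$ if optimization takes time $2^{o(d^2)}$. ∎

### A.5 Exact Search

*Proof of Proposition 1.* Optimizing over scalar multiples of $\Sigma$ shows that $2D_H(S)+\log\det S$ is the infimum of $\log\det\Sigma$ over $\Sigma\in\mathcal S_H$ with $\operatorname{tr}(\Sigma^{-1}S)=d$. The infimum of the determinant lies between $\det S$ and $\prod_iS_{ii}$.

Write $\Omega=PP^T$ with $P$ triangular, and $PY=I-B$. Then $\operatorname{tr}(\Sigma^{-1}S)=\operatorname{tr}(YSY^T)$ and $\det\Sigma=\prod_iP_{ii}^2$. With the partial products and a slack variable as further unknowns, an upper bound on the determinant becomes a system of quadratic equations in $O(d^2)$ real unknowns. Summing their squares gives one quartic equation.

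Real solvability of a quartic equation in $v$ unknowns is decidable in time $2^{O(v)}$ (Renegar, 1992). Bisection gives the score to within $1/2$, and we do this for each of the $2^{O(d^2)}$ graphs. ∎

**Lemma 5.** *Let $\Sigma$ be faithful to $G$, let $W$ be closed under taking parents, and let $G_W$ be the induced subgraph. Every BAP $H$ that fits $\Sigma_{WW}$ contains the skeleton of $G_W$. If $|H|\le|G_W|$, then $H$ is equivalent to $G_W$ and has the same skeleton and v-structures.*

*Proof.* Extend $H$ by appending the other nodes one at a time, each with all earlier nodes as parents. The model of the extension consists of all positive definite matrices whose $W$-block lies in $\mathcal S_H$. So faithfulness gives $\mathcal V_{G_W}\subseteq\mathcal V_H$.

For adjacent $i,j$ in $G_W$, the correlation matrix whose only nonzero correlation is a small $\sigma_{ij}=s$ lies in $\mathcal S_{G_W}$. By Lemma 1, $i$ and $j$ are adjacent in $H$.

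If $|H|\le|G_W|$, the skeletons therefore agree, and the varieties agree by irreducibility and dimension. For a path $(i,k,j)$ with non-adjacent ends, take $\sigma_{ik}=\sigma_{kj}=s$, $\sigma_{ij}=\nu^G_{ikj}s^2$ and all other correlations zero. This matrix lies in $\mathcal S_{G_W}$, and (3) gives $\nu^H_{ikj}=\nu^G_{ikj}$. ∎

*Proof of Theorem 5.* After denominators are cleared, row $i$ of $I-B$ consists of minors of an integer matrix with one row for each parent. Its bit length is at most the sum of those of the earlier rows plus a polynomial in the input length. So a fit can be tested in time $2^{O(d)}$, and Algorithm 1 takes time $N^{O(1)}2^{O(d)}$.

Fix a topological order of $G$. Suppose that, for each initial segment $W$, at most $N$ BAPs share the skeleton and v-structures of $G_W$. By induction and Lemma 5, $\mathcal L(W)$ then contains $G_W$ and only graphs equivalent to it. It remains to bound this number.

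**Part 1.** At a node $j$, the edges that belong to a v-structure with collider $j$ must have an arrowhead at $j$. Any further neighbors whose edges have an arrowhead at $j$ form a clique. There are at most $(ed/\kappa)^\kappa$ cliques, so $N=(ed/\kappa)^{\kappa d}$ suffices. The same argument applies to each equivalent BAP that fits $\Sigma$, so all of them are listed.

If $\kappa$ is unknown, try the values $1,2,\dots$ until a returned graph has no clique larger than the current value. By Lemma 5, this first happens at the true value.

**Part 2.** Let $G$ be uniformly distributed. The *level* of a node is the length of the longest directed path ending at it. The *anchor* of a node of positive level is its smallest parent in the preceding level.

Condition on all levels and anchors. The remaining restrictions concern one pair of nodes at a time, so the pairs are independent. The anchor edges form a forest. Every other pair is uniform over two or three options, which include a bidirected edge and no edge.

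Order the nodes by level, and let $W$ be an initial segment of size $h$. If $h<\sqrt d$, at most $3^{h^2/2}\le27^d$ BAPs have the skeleton of $G_W$.

Otherwise call a node *heavy* if it is the anchor of more than $h/4$ nodes of $W$. At most three nodes are heavy. For distinct nodes $j,l\in W$ that are not heavy, remove $j$, $l$, their anchors and the nodes they anchor. At least $h/2-4$ nodes remain. A forest has no triangle, so they contain at least $h/4-3$ disjoint pairs $(i,i')$ that are not anchor edges.

For each such pair, independently and with probability at least $3^{-4}$, we have $i\leftrightarrow j\leftrightarrow i'$ with $i$ adjacent to neither $i'$ nor $l$. The v-structure $(i,j,i')$ then fixes an arrowhead at $j$ on the edge from $i$. An edge between $j$ and $l$ has an arrowhead at $j$ exactly when $(i,j,l)$ is a v-structure.

So, outside an event of probability at most $d^3(80/81)^{\sqrt d/4-3}$, the skeleton and v-structures of each such $G_W$ determine all edges that avoid the heavy nodes. At most $3h$ edges remain, each with three possible types. Hence $N=27^d$ suffices. ∎
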